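# Optimal Goodness-of-Fit Tests for Stochastic Block Models with Linearly Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests for the stochastic block model have been extended to ever larger numbers of communities, but it has not been known how much lack of fit can then be detected. In this article, we determine the minimax rate for testing $k$ against $K=k+s$ communities, for all $1\le s\le k$, $K\le n/4$, and all sparsity levels $\rho$. In squared Frobenius distance, the rate is
$$\rho\left\{n\log(1+s)+\sqrt{nKs\log(1+s)}\right\},$$
truncated at the order $\rho^2n^2s/K$ of the largest possible distance. In particular, one missing community is detectable at distance of order $n\rho$, however large $k$ is. A single test attains the rate. It has finite-sample level under every $k$-community model, requires no community recovery, and uses neither $K$ nor $\rho$. We also show that the elbow of a semidefinite relaxation of $k$-means gives a polynomial-time test that is rate-optimal for bounded $s$, even when $k$ is proportional to $n$ or the average degree is bounded.

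## 1 Introduction

The stochastic block model of Holland et al. (1983) describes a network by dividing its $n$ nodes into $k$ communities and letting each edge probability depend only on the communities of the two endpoints. Anyone who fits it must decide whether $k$ communities are enough.

Bickel and Sarkar (2016) gave a spectral test for $k=1$, and Wang and Bickel (2017) studied the likelihood ratio for fixed $k$. Lei (2016) allowed $k$ to grow more slowly than $n^{1/6}$. Hu et al. (2021), whose work is our starting point, proposed the maximum entry-wise deviation in order to reach $k=o(n/\log^2n)$. Their theory needs a dense network and exact recovery of the communities, and their basic statistic is not powerful against merged communities of a balanced planted partition. Jin et al. (2023) found the phase transition for estimating a fixed $k$ in degree-corrected models. Wu et al. (2026) allow both sparsity and growing $k$, under an eigenvalue condition and $n^{1/3}\rho/k^2\to\infty$, where $\rho$ is the largest edge probability. Yanchenko et al. (2026) obtain finite-sample level from universal inference and study power for fixed $k$. Sharp detection limits are known for the Erdős–Rényi null (Mossel et al., 2015; Banerjee and Ma, 2017); see also Banks et al. (2016).

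These results do not say how the detectable lack of fit depends on the number of communities in the null model. Estimation suggests a pessimistic answer. The minimax squared error for the probability matrix is of order $\min\{\rho(k^2+n\log k),\rho^2n^2\}$ (Gao et al., 2015; Klopp et al., 2017). For a dense network with $k\asymp n$, this is of order $n^2$, the same as for an estimator that ignores the data.

In this article, we show that testing is far easier. In that same regime, a missing community is detectable at squared distance of order $n$, and in polynomial time. More generally, we find the minimax rate for $s$ missing communities, with no logarithmic gap. The upper bounds need no eigenvalue condition, assortativity, balance of community sizes, or lower bound on the edge probabilities. To our knowledge, these are the first minimax rates for testing a block model null with a growing number of communities.

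Our formulation parallels the sparsity testing problem of Carpentier and Verzelen (2019). Our first test is a sample-splitting e-value in the spirit of Wasserman et al. (2020). Its new feature is that both its noise and its complexity penalty depend on the *difference* between two partitions. Our second test uses the relaxation of Peng and Wei (2007), and its analysis borrows the signal–noise decomposition of Giraud and Verzelen (2018). Royer (2017) and Yan et al. (2018) used semidefinite programs to select the number of clusters under exact recovery conditions. A goodness-of-fit test must also be valid when the communities cannot be recovered, and we obtain this from concavity.

Section 2 presents the optimal test and the matching lower bound. Section 3 presents the polynomial-time test, and Section 4 discusses what remains open. The proofs are in the supplementary materials.

## 2 An optimal goodness-of-fit test for the stochastic block model

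Let $n\ge2$ and let $P\in[0,1]^{n\times n}$ be symmetric. We observe a symmetric matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius (or Euclidean) norm and inner product. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

A membership vector $\sigma$ is identified with a partition of $[n]$ into $|\sigma|$ communities. Let $\Pi_\sigma$ be the orthogonal projection that averages within communities. Define
$$\Theta_k=\{P:\ P=\Pi_\sigma P\Pi_\sigma\text{ for some }\sigma\text{ with }|\sigma|\le k\},\qquad \delta_k(P)=\min_{Q\in\Theta_k}\|P-Q\|^2 .$$
Define $\Theta_k^*$ and $\delta_k^*$ in the same way, using only partitions in which every community has at least two nodes. We test $H_0:P\in\Theta_k$. For $k<K\le n$ and $0<\rho\le1$, put
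$$s=K-k,\qquad \ell=\log(1+s),\qquad \psi=\rho\big(n\ell+\sqrt{nKs\ell}\big).$$

We first test a given membership vector $\sigma$ by comparing it with rival partitions $\tau$. Let $\tau$ have communities $a$ of sizes $n_a\ge2$. Let $S$ consist of the first $\lfloor n_a/2\rfloor$ nodes of each community, and let $\bar A_{ab}$ be the average of $A_{ij}$ over $(S\cap a)\times(S\cap b)$. For $u>0$, define
$$F^{\tau,u}_{ij}=\mathbf 1\{j\notin S\}\min\{1/4,\ u\bar A_{\tau(i)\tau(j)}\},\qquad \Psi(G)=\sum_{i,j}A_{ij}(G_{ij}-2G_{ij}^2).$$
The test statistics are
$$T(\sigma)=\max_{\tau,\ m\in\mathbb Z}\Big\{\Psi\big((I-\Pi_\sigma)F^{\tau,2^m}\big)-3n\log\big(6+12\|\Pi_\tau-\Pi_\sigma\|^2\big)-|m|\Big\},$$
$$T_k=\min_{|\sigma|\le k}T(\sigma).$$
The linear part of $\Psi$ here is $\langle(I-\Pi_\sigma)A,F^{\tau,u}\rangle$. It is a weighted sum of node-by-community deviations like those of Hu et al. (2021). The columns are grouped by the rival partition, and the weights are learned from the edges inside $S$.

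### 2.1 The level

**Theorem 1.** *If $P=\Pi_\sigma P\Pi_\sigma$, then $\mathbb Ee^{T(\sigma)}\le1$. Hence, for every $P\in\Theta_k$ and $\alpha\in(0,1)$,*
$$\mathbb P\{T_k\ge\log(1/\alpha)\}\le\alpha .$$

Thus both the number of communities and a membership vector can be tested at level $\alpha$, with no condition on the null model.

### 2.2 The power

**Theorem 2.** *There is a universal constant $C$ such that, if $P\in[0,\rho]^{n\times n}$ and*
$$\delta_k(P)\ge C\{\delta_K^*(P)+\psi\}\tag{2.1}$$
*for some $K$ with $k<K\le n$, then $\mathbb P(T_k\ge n)\ge1-e^{-n}$.*

The test that rejects when $T_k\ge n$ therefore has both error probabilities at most $e^{-n}$. For $P\in\Theta_K^*$, condition (2.1) reads $\delta_k(P)\ge C\psi$. The theorem also covers alternatives that are not block models, provided that additional communities improve the fit by a large enough constant factor.

### 2.3 A matching lower bound

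Let $\bar\psi=\min\{\psi,\rho^2n^2s/K\}$. For a test $\phi$, define
$$\mathcal R(\phi,\delta)=\sup_{P\in\Theta_k}\mathbb E_P\phi+\sup_{P\in\Theta_K^*:\ \delta_k(P)\ge\delta}\mathbb E_P(1-\phi).$$
Both suprema are restricted to $P\in[0,\rho]^{n\times n}$, and an empty supremum is zero.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ with the following property. If $n\ge n_\eta$, $k<K\le\min\{2k,n/4\}$ and $0<\rho\le1$, then every test satisfies $\mathcal R(\phi,c_\eta\bar\psi)\ge1-\eta$.*

**Corollary 1.** *For $n$ larger than a universal constant, uniformly over $k<K\le\min\{2k,n/4\}$ and $0<\rho\le1$,*
$$\inf\Big\{\delta:\inf_\phi\mathcal R(\phi,\delta)\le\tfrac12\Big\}\asymp\min\Big\{\rho n\log(1+s)+\rho\sqrt{nKs\log(1+s)},\ \frac{\rho^2n^2s}{K}\Big\}.$$

For $s=1$ the rate is $\min\{n\rho,(n\rho)^2/k\}$. It does not depend on $k$ until $k$ reaches the order of $n\rho$. For general $s$, the size of the null model affects the order of $\psi$ only when $Ks$, the order of the number of additional parameters, exceeds $n\ell$.

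Singletons must be excluded from the alternative. To see this, give the pairs among $2k-1$ nodes independent probabilities uniform on $\{0,1\}$, and give all other pairs probability $1/2$. The graph is then exactly Erdős–Rényi. Yet $P\in\Theta_{2k}$, and Lemma 1(i) below gives $\delta_k(P)\ge ck^2$ with probability tending to one as $k\to\infty$.

## 3 A polynomial-time test

Computing $T_k$ requires a search over partitions. We now avoid this search, given an upper bound $\rho\in[1/n,1]$ on the edge probabilities. For dense networks one may take $\rho=1$.

Put $d=n\rho$. Let $R$ be the adjacency matrix of the edges having an endpoint of degree greater than $8d$, and let $\Gamma=4\,\mathrm{diag}(R^2\mathbf 1)$. Define
$$\mathcal Z=\{Z=Z^\top\succeq0:\ Z\mathbf 1=\mathbf 1,\ \ 0\le Z_{ij}\le Z_{jj}\text{ for all }i,j\},$$
$$V(x)=\max\{\langle A^2-\Gamma,Z\rangle:\ Z\in\mathcal Z,\ \operatorname{tr}Z\le x\},\qquad U_k=V(k+1)-V(k).$$
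The set $\mathcal Z$ contains every $\Pi_\sigma$. The function $V$ is concave and nondecreasing on $[1,\infty)$, so $U_k$ is nonincreasing in $k$. Computing $U_k$ requires two semidefinite programs of polynomial size.

**Theorem 4.** *There are universal constants $C_0$ and $C$ such that the following holds for $\alpha\in(0,1)$, $n\ge4/\alpha$ and $P\in[0,\rho]^{n\times n}$.*

*(i) If $P\in\Theta_k$, then $\mathbb P(U_k>C_0d/\alpha)\le\alpha$.*

*(ii) If $\delta_k(P)\ge C\{\delta_K(P)+(K-k)d/\alpha\}$ for some $K>k$, then $\mathbb P(U_k>C_0d/\alpha)\ge1-\alpha$.*

By Theorem 3, this test is rate-optimal when $K-k$ is bounded. So the minimax rate for $k$ against $k+1$ communities has no computational gap.

Call a block model with partition $\tau$ **$\lambda$-separated** if its rows $q_a\in\mathbb R^n$ and community sizes $n_a$ satisfy
$$\|q_a-q_b\|^2\ge\lambda\,(1/n_a+1/n_b)\qquad\text{for all communities }a\ne b .$$

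**Corollary 2.** *In the setting of Theorem 4, let $\hat k=\min\{k:U_k\le C_0d/\alpha\}$. If $P\in\Theta_K$, then $\mathbb P(\hat k\le K)\ge1-\alpha$. If $P$ has $K$ communities and is $(Cd/\alpha)$-separated, then $\mathbb P(\hat k=K)\ge1-2\alpha$.*

Consider a balanced planted partition with probabilities $p=\rho>q$. The separation condition becomes $n(p-q)^2/(K^2p)\ge C/\alpha$, which is of the Kesten–Stigum order when $p\asymp q$. Next consider balanced communities whose rows differ by order $\rho$ in a constant fraction of their entries. The condition then allows $K\le c\alpha n\rho$. In a dense network, this means that communities of bounded size can be counted exactly in polynomial time.

## 4 Discussion

We have found how the detectable lack of fit of a block model depends on its size, its sparsity and the number of missing communities. The results concern rates. The constants are not optimized, we report no numerical study, and practical use of $U_k$ would require calibrating $C_0$.

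Three questions remain. For growing $s$, we do not know the best polynomial-time rate between $\psi$ and $n\rho s$. For $K>2k$, our upper bounds still hold, but we do not claim that they are sharp. Finally, we have not treated degree-corrected null models.

---

# Supplementary Materials

## S1 Five lemmas

Every $Z\in\mathcal Z$ is symmetric, stochastic and positive semidefinite, so $0\preceq Z\preceq I$. For a block model $Q$ with partition $\tau$ and rows $Q_i$, define
$$D(Z)=\langle Q,(I-Z)Q\rangle=\frac12\sum_{i,j}Z_{ij}\|Q_i-Q_j\|^2,$$
$$J(Z)=\operatorname{tr}\{\Pi_\tau(I-Z)\}=\sum_{i,j:\ \tau(i)\ne\tau(j)}\frac{Z_{ij}}{n_{\tau(i)}}.$$

**Lemma 1.** *(i) If $Q$ is $\lambda$-separated, then $D(Z)\ge\lambda J(Z)$ and $\delta_k(Q)\ge\lambda(|\tau|-k)$.*

*(ii) If $|\sigma|\le k$, then $\delta_k(P)\le4D(\Pi_\sigma)+2\|P-Q\|^2$.*

*(iii) Given $P$, a partition $\tau_0$ and $\lambda>0$, put $\omega_0=\|P-\Pi_{\tau_0}P\Pi_{\tau_0}\|^2$. There is a coarsening $\tau$ of $\tau_0$ such that $Q=\Pi_\tau P\Pi_\tau$ is $\lambda$-separated and*
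$$\|P-Q\|^2\le\omega_0+2\lambda(|\tau_0|-|\tau|).$$
*If also $|\tau_0|\le k+s$ and $\delta_k(P)>\omega_0+2\lambda s$, then $|\tau|>k$ and $\|P-Q\|^2\le\omega_0+2\lambda s$.*

**Proof.** The first inequality of (i) follows from the two displayed formulas. For the second, $\delta_k(Q)\ge\min_{|\sigma|\le k}D(\Pi_\sigma)$ and $J(Z)\ge|\tau|-\operatorname{tr}Z$.

For any orthogonal projection $\Pi$, symmetry of $Q$ gives
$$\|Q-\Pi Q\Pi\|^2=\|(I-\Pi)Q\|^2+\|\Pi Q(I-\Pi)\|^2\le2\|(I-\Pi)Q\|^2.\tag{S1}$$
This proves (ii).

For (iii), start from $\tau_0$. While some pair $a,b$ violates separation, merge it and recompute the block averages. If $\Pi$ is the projection after the merge and $Q$ the matrix before it, then
$$\|(I-\Pi)Q\|^2=\frac{n_an_b}{n_a+n_b}\|q_a-q_b\|^2<\lambda.$$
By (S1) and Pythagoras' theorem, each merge increases $\|P-Q\|^2$ by at most $2\lambda$. Under the last hypotheses, the process can neither start with at most $k$ communities nor reach $k$ communities. ∎

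The next lemma shows that a neighborhood of a partition has a size bound that does not depend on the number of communities.

**Lemma 2.** *Let $x\ge0$.*

*(i) Consider the maps $\varphi:[n]\to\{0,\dots,n\}$ for which there are positive weights $m_v$, indexed by the nonzero values of $\varphi$, with $\sum_v m_v\le n$ and $\sum_v|\varphi^{-1}(v)|/m_v\le x$. There are at most $(6+6x)^n$ such maps.*

*(ii) For any $\sigma$, at most $(6+12x)^n$ partitions $\tau$ satisfy $\|\Pi_\tau-\Pi_\sigma\|^2\le x$.*

**Proof.** (i) There are at most $4^n$ vectors of sizes $z_v=|\varphi^{-1}(v)|$. Fix one that admits weights $m_v$. The numbers $w_0=1/(1+x)$ and $w_v=z_v/\{m_v(1+x)\}$ sum to at most one. The multinomial theorem gives
$$\frac{n!}{\prod_vz_v!}\le\prod_vw_v^{-z_v}=(1+x)^n\prod_{v\ge1}(m_v/z_v)^{z_v}\le(1+x)^ne^{n/e}.$$
Finally, $4e^{1/e}<6$.

(ii) Let $a$ and $b$ be the communities of node $i$ in $\tau$ and $\sigma$. Row $i$ of $\Pi_\tau-\Pi_\sigma$ has squared norm $|a\triangle b|/(|a||b|)$. Call $i$ good if $|a\cap b|>\max(|a|,|b|)/2$. A bad node contributes at least $1/(2|a|)$, so $\sum_{i\text{ bad}}1/n_{\tau(i)}\le2x$.

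Choose a representative of each community of $\tau$, good if possible. Map good nodes to $0$ and bad nodes to their representatives. Two good nodes share a community in $\tau$ exactly when they share one in $\sigma$, so this map determines $\tau$. Apply (i), with the community sizes of $\tau$ as weights. ∎

Order the partitions by $x_\tau=\|\Pi_\tau-\Pi_\sigma\|^2$. By (ii), the $r$th one has $(6+12x_\tau)^n\ge\max(r,6^n)$. Therefore
$$\sum_\tau(6+12x_\tau)^{-3n}\le6^{-n}\sum_{r\ge1}r^{-2}\le2\cdot6^{-n}.\tag{S2}$$

**Lemma 3.** *Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX\le\mu$, where $\mu>0$.*

*(i) If $f$ is $\beta$-Lipschitz with $\beta\le1$, then $\log\mathbb Ee^{f(X)-\mathbb Ef(X)}\le2\beta^2\mu$.*

*(ii) If $0<t\le1$ and $Y=\min\{\mu,t^2(X-\mathbb EX)^2/\mu\}$, then $\log\mathbb Ee^{rY}\le Crt^2$ for $0\le r\le1/4$.*

**Proof.** Let $X'$ be an independent copy. By Jensen's inequality and symmetry, the expectation in (i) is at most
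$$\mathbb E\cosh\{f(X)-f(X')\}\le\mathbb E\cosh\{\beta(X-X')\}\le\exp\{2\mu(\cosh\beta-1)\}.$$
For (ii), Bernstein's inequality gives $\mathbb P(Y>x)\le2e^{-3x/(8t)}$ for $x<\mu$, and the probability is zero for $x\ge\mu$. Thus $\mathbb E(Y^2e^{Y/4})\le Ct^2$. Now use $\mathbb EY\le t^2$ and $e^{rY}\le1+rY+r^2Y^2e^{rY}$. ∎

The last two lemmas are published results. They are used only for Theorem 4.

**Lemma 4** (Le et al., 2017, Theorem 1.1). *Suppose $\max_{i,j}nP_{ij}\le d$. With probability at least $1-1/n$, the following holds. Delete the edges incident to any set of at most $10n/d$ nodes. If the remaining graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt d+\sqrt{d'})$.*

**Lemma 5** (Ahmadian et al., 2017, Theorem 1.1). *Let $v_1,\dots,v_n$ be points of a Euclidean space. Suppose $0\le x_{ij}\le y_j$, $\sum_jx_{ij}\ge1$ for each $i$, and $\sum_jy_j\le k$. Then some set $\mathcal C$ of at most $k$ centers satisfies*
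$$\sum_i\min_{v\in\mathcal C}\|v_i-v\|^2\le7\sum_{i,j}x_{ij}\|v_i-v_j\|^2.$$

## S2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Fix $\tau$ and $u$, and put $G=(I-\Pi_\sigma)F^{\tau,u}$. Then $|G_{ij}|\le1/4$ and
$$\Psi(G)=\sum_{i<j}A_{ij}y_{ij},\qquad y_{ij}=G_{ij}+G_{ji}-2G_{ij}^2-2G_{ji}^2 .\tag{S3}$$
The matrix $G$ is determined by the collection $A_S$ of edges inside $S$, and $y_{ij}=0$ when $i,j\in S$. With $x=G_{ij}+G_{ji}\in[-1/2,1/2]$, we have $y_{ij}\le x-x^2\le\log(1+x)$. Since $\langle P,G\rangle=0$,
$$\mathbb E(e^{\Psi(G)}\mid A_S)\le\prod_{i<j}\{1+P_{ij}(G_{ij}+G_{ji})\}\le\exp\Big(-\sum_iP_{ii}G_{ii}\Big)\le e^{n/4}.$$
Sum over $\tau$ and $m$, using (S2) and $\sum_me^{-|m|}<2.2$. This gives $\mathbb Ee^{T(\sigma)}\le4.4\,(e^{1/4}/6)^n\le1$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Since $\delta_k(P)\le\rho^2n^2$, condition (2.1) implies $\rho\ge1/n$. Let $t_0\le1/72$ be a small universal constant, fixed in Step 1. Choose $t$ between one half of $t_0\min\{1,\sqrt{n\ell/(Ks)}\}$ and that value, so that $u=t/\rho=2^m$ for an integer $m$. Then
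$$t^2K\le n\ell/s,\qquad u\psi\ge t_0n\ell/2,\tag{S4}$$
and $|m|\le Cn$ once $t_0$ is fixed.

Let $\lambda=C_1\psi/s$, where $C_1$ is fixed in Step 3. Apply Lemma 1(iii) to a partition attaining $\delta_K^*(P)$. If the constant in (2.1) is large enough, we obtain a $\lambda$-separated $Q$ whose partition $\tau$ satisfies
$$k<|\tau|\le K,\qquad n_a\ge2,\qquad\|P-Q\|^2\le\delta_K^*(P)+2C_1\psi.\tag{S5}$$
Put $P^0=\mathbb EA$, $F=F^{\tau,u}$ and $\omega=\|P^0-Q\|^2\le2\|P-Q\|^2+2n\rho^2$.

For a permutation $\pi$ of $[n]$, write $(\pi F)_{ij}=F_{\pi(i)j}$. The matrix $G=F-\pi F$ depends on $\pi$ only through $h=\tau\circ\pi$. Define
$$z_a=\#\{i:\tau(i)=a\ne h(i)\}=\#\{i:h(i)=a\ne\tau(i)\},$$
$$J_h=\sum_az_a/n_a,\qquad D_h=\|Q-\pi Q\|^2.$$

*Step 1: one permutation.* We show that, for a universal $\theta\in(0,1]$,
$$\log\mathbb Ee^{-\theta\Psi(G)}\le-\theta uD_h/32+C(u\omega+t^2KJ_h).\tag{S6}$$
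The constants in this step do not depend on $t_0$ or $C_1$.

Representation (S3) holds for this $G$, with $|y_{ij}|\le\frac32(|G_{ij}|+|G_{ji}|)\le\frac34$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
$$\mathbb E(e^{-\theta\Psi(G)}\mid A_S)\le\exp\{-\theta\langle P^0,G\rangle+7\theta\rho\|G\|^2\}.\tag{S7}$$

Let $g_{ab}=\min(1/4,u\bar A_{ab})$ and $p_{ab}=\mathbb E\bar A_{ab}$, and let $B_{ab}$ be the value of $Q$ on $a\times b$. Let $X_{ab}$ count the edges between $S\cap a$ and $S\cap b$. These counts are independent for $a\le b$, with means at most $\mu_{ab}=\rho n_an_b$. Since $|S\cap a|\ge n_a/3$, we have $\bar A_{ab}=\kappa_{ab}X_{ab}/(n_an_b)$ with constants $\kappa_{ab}\le18$. Jensen's inequality gives
$$\sum_{a,b}n_an_b(p_{ab}-B_{ab})^2\le9\omega.\tag{S8}$$

We can write $\langle P^0,G\rangle=\sum_{a,b}w_{ab}g_{ab}$, where
$$w_{ab}=\sum_{j\in b\setminus S}\Big(\sum_{i:\tau(i)=a}P^0_{ij}-\sum_{i:h(i)=a}P^0_{ij}\Big)=\sum_{j\in b\setminus S}\ \sum_{i:h(i)=a}(P^0_{\pi(i)j}-P^0_{ij}).$$
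Cancel common terms in the first expression, and apply the Cauchy–Schwarz inequality to the second. This gives
$$|w_{ab}|\le\rho z_an_b,\qquad\sum_{a,b}\frac{w_{ab}^2}{n_an_b}\le\|P^0-\pi P^0\|^2\le2D_h+8\omega.\tag{S9}$$

We first bound the mean of $\langle P^0,G\rangle$. Let $\Delta$ be $Q-\pi Q$ with the columns in $S$ set to zero. Then $\langle Q,\Delta\rangle=\|\Delta\|^2/2$ and $\|\Delta\|^2\ge D_h/2$. Hence
$$\sum_{a,b}w_{ab}B_{ab}=\langle P^0,\Delta\rangle\ge\|\Delta\|^2/2-\sqrt\omega\,\|\Delta\|\ge D_h/8-\omega .$$
By (S8) and (S9), $\sum w_{ab}p_{ab}\ge D_h/16-C\omega$. Since $up_{ab}\le t\le1/8$ and $(x-1/8)_+\le2x^2$,
$$0\le up_{ab}-\mathbb Eg_{ab}\le2\operatorname{Var}(u\bar A_{ab})\le Cu^2\rho/(n_an_b).$$
The first bound in (S9) now yields
$$\mathbb E\langle P^0,G\rangle\ge uD_h/16-Cu\omega-Ct^2KJ_h.\tag{S10}$$

Next, $\xi=\langle P^0,G\rangle-\mathbb E\langle P^0,G\rangle$ is a sum over $a\le b$ of centered functions of $X_{ab}$. Their Lipschitz constants are at most $18u(|w_{ab}|+|w_{ba}|)/(n_an_b)\le36t\le1/2$. Lemma 3(i) and (S9) give
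$$\log\mathbb Ee^{-2\theta\xi}\le C\theta^2tu(D_h+\omega).\tag{S11}$$

It remains to bound $\|G\|^2$. Write $g_{ab}=uB_{ab}+u(p_{ab}-B_{ab})+\zeta_{ab}$, where $|\zeta_{ab}|\le\min\{1/4,u|\bar A_{ab}-p_{ab}|\}$. For any array $(x_{ab})$,
$$\sum_{i,j}(x_{\tau(i)\tau(j)}-x_{h(i)\tau(j)})^2\le4\sum_{a,b}z_an_bx_{ab}^2.$$
Apply this to the last two terms of $g_{ab}$ and use (S8). We obtain
$$\rho\|G\|^2\le Ctu(D_h+\omega)+C\sum_{a,b}\frac{z_a}{n_a}\min\Big\{\mu_{ab},\frac{t^2(X_{ab}-\mathbb EX_{ab})^2}{\mu_{ab}}\Big\}.$$
Since $z_a/n_a\le1$, Lemma 3(ii) applies when $\theta$ is a small universal constant. It gives
$$\log\mathbb Ee^{14\theta\rho\|G\|^2}\le C\theta tu(D_h+\omega)+Ct^2KJ_h.\tag{S12}$$
Take expectations in (S7), and apply the Cauchy–Schwarz inequality with (S10)–(S12). For small enough $t_0$, this proves (S6).

*Step 2: all permutations.* Encode $h$ by setting $\varphi(i)=h(i)$ if $h(i)\ne\tau(i)$, and $\varphi(i)=0$ otherwise. By Lemma 2(i), at most $(6+6x)^n$ maps $h$ have $J_h\le x$. As in (S2), $\sum_h(6+6J_h)^{-3n}\le2\cdot6^{-n}\le e^{-n}$. By (S6) and Markov's inequality, with probability at least $1-e^{-n}$,
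$$\Psi(F-\pi F)\ge uD_h/32-C\{u\omega+t^2KJ_h+n\log(2+J_h)\}\quad\text{for all }\pi.\tag{S13}$$

*Step 3: all null partitions.* Assume (S13), and take any $\sigma$ with $|\sigma|\le k$. Write $D=D(\Pi_\sigma)$ and $J=J(\Pi_\sigma)$. Average over the permutations that preserve each community of $\sigma$. The averages of $\pi F$, $D_h$ and $J_h$ are $\Pi_\sigma F$, $2D$ and $J$. Moreover,
$$\|\Pi_\tau-\Pi_\sigma\|^2=2J+|\sigma|-|\tau|\le2J .$$
Both $\Psi$ and the logarithm are concave, so (S13) gives
$$T(\sigma)\ge uD/16-C\{u\omega+t^2KJ+n\log(2+J)\}.$$
Now use (S4) and $2+J\le(1+s)(1+J/s)$ to obtain
$$T(\sigma)\ge uD/16-C\{u\omega+n\ell+n\ell J/s\}.$$
By Lemma 1(i) and (S4), $uD\ge u\lambda J\ge C_1t_0n\ell J/(2s)$. For large $C_1$, the term in $J$ is therefore at most $uD/32$. Thus
$$T(\sigma)\ge u(D/32-C\omega-C\psi).$$
By Lemma 1(ii) and (S5), the right side is at least $u[\delta_k(P)/128-C\{\delta_K^*(P)+\psi\}]$. By (S4), this is at least $n$ when the constant in (2.1) is large enough. The bound holds for all $\sigma$ simultaneously. ∎

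## S3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** In each of three cases, we construct a prior on the null and a second prior that lies in the alternative with probability at least $1-\eta/2$. We show that the induced laws of $A$ are within $\eta/2$ in total variation. This implies the theorem.

*The baseline.* Reserve a pool of between $n/4$ and $n/2$ nodes. Divide the other nodes as evenly as possible into $K_0<k$ anchor communities. These have at least two nodes each, and sizes between $n/(4K_0)$ and $2n/K_0$. If $k=1$, the pool is $[n]$ and there are no anchors.

Among anchors, use a symmetric matrix in $\{0,\rho\}^{K_0\times K_0}$ whose rows pairwise differ in at least $cK_0$ positions. For large $K_0$, a random matrix has this property with positive probability, by Hoeffding's inequality. For bounded $K_0$, use $\rho I$. Give probability $\rho/2$ to every pair that meets the pool. Call the resulting matrix $P_0$.

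We perturb the pairs that meet the pool by $0$ or $\pm\varepsilon$, where $\varepsilon\le\rho/4$, keeping the anchor communities intact. Call the result *admissible* if:

- the pool splits into communities of size at least $\max(2,cn/s)$;
- the rows of these communities are at mutual squared distance at least $c\varepsilon^2n$;
- the total number of communities is between $k+cs$ and $K$.

Each anchor row is at squared distance at least $c\rho^2n$ from the row of any other community. An admissible $P$ is therefore $c\min(\varepsilon^2n^2/s,\rho^2n^2/K)$-separated. It belongs to $\Theta_K^*$, and Lemma 1(i) gives
$$\delta_k(P)\ge c\min\{\varepsilon^2n^2,\ \rho^2n^2s/K\}.\tag{S14}$$

Put $v=(\rho/2)(1-\rho/2)$ and $\beta=\varepsilon^2/v\le1/4$. Let $\Lambda$ be the likelihood ratio, relative to $P_0$, of the mixture over a random perturbation $\Delta$. With $\Delta'$ an independent copy,
$$\mathbb E_0\Lambda^2=\mathbb E\prod_{i<j}(1+\Delta_{ij}\Delta'_{ij}/v).\tag{S15}$$
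We also use the standard bound
$$\mathbb Ee^{aX^2}\le(1-2a\nu)^{-1/2},\qquad0\le2a\nu<1,\tag{S16}$$
where $X$ is a weighted sum of independent fair signs whose squared weights sum to at most $\nu$.

Below, $s_0$ is a large constant depending on $\eta$. In Cases 2 and 3, limits are taken as $s\to\infty$ and are uniform in the other parameters.

*Case 1: $s\le s_0$.* Take $K_0=k-1$, and use $P_0$ as the null. Inside the pool, let $\Delta_{ij}=\varepsilon x_ix_j$, with independent fair signs $x_i$. Set $\varepsilon^2=\min(\rho^2/16,\gamma v/n)$. By (S15) and (S16),
$$\mathbb E_0\Lambda^2\le\mathbb Ee^{\beta\langle x,x'\rangle^2/2}\le(1-\gamma)^{-1/2}.$$
Choose $\gamma$ small in terms of $\eta$. The matrix has $k+1$ communities and is admissible with probability tending to one as $n\to\infty$, with constants depending on $s_0$. Here $\psi$ is at most a multiple of $n\rho$ depending on $s_0$, so (S14) suffices.

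*Case 2: $s>s_0$ and $Ks\le n\ell$.* Here $\psi\le2\rho n\ell$. Again take $K_0=k-1$ and use $P_0$ as the null. Let $q$ be a power of two in $(s/8,s/4]$, and put $M=\lfloor n/(4q)\rfloor$ and $N=qM$. Let $H$ be the Sylvester–Hadamard matrix of order $q$, indexed by binary vectors, so that $H_{ab}H_{ab'}=H_{a,b+b'}$.

The pool consists of two sets of $N$ nodes. Nodes $i$ in the first set have fixed labels $a_i$, each used $M$ times, and independent fair signs $x_i$. Nodes $j$ in the second set have independent uniform labels $b_j$ and fair signs $y_j$. Between the two sets, put
$$\Delta_{ij}=\varepsilon x_iy_jH_{a_ib_j},\qquad\varepsilon^2=\min\{\rho^2/16,\ v\ell/(4n)\}.$$
The label–sign pairs define $4q$ communities. All have size at least $M/4$, except with probability at most $4qe^{-M/16}$. This tends to zero, because $M\ge n/(2s)\ge s/(2\ell)$. Orthogonality of $H$ then gives admissibility, and (S14) gives $\delta_k(P)\ge c\bar\psi$.

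Let $\tilde\beta=\operatorname{artanh}\beta\le\beta+\beta^3$. For large $s$, we have $N\tilde\beta\le\ell/8\le\frac14\log q$. For two independent copies of the prior, let $N_b$ count the nodes $j$ with $b_j+b_j'=b$, and let $Y_b$ be the sum of $y_jy_j'$ over these nodes. In (S15), use $1\pm\beta=(1-\beta^2)^{1/2}e^{\pm\tilde\beta}$ and average over $x,x'$. This gives
$$\mathbb E_0\Lambda^2=(1-\beta^2)^{N^2/2}\,\mathbb E\prod_a\cosh^M\{\tilde\beta(HY)_a\}.$$
Call $b$ light if $N_b\le N/\sqrt q$, and heavy otherwise. Since $\log\cosh(y+y')\le y^2/2+|y'|$ and $H^\top H=qI$,
$$\mathbb E_0\Lambda^2\le e^{-N^2\beta^2/2}\,\mathbb E\exp\Big\{\frac{N\tilde\beta^2}2\sum_{b\text{ light}}Y_b^2+N\tilde\beta\sum_{b\text{ heavy}}N_b\Big\}.$$

Given the counts, the $Y_b$ are independent. Also $N\tilde\beta^2N_b\le\ell^2/\sqrt q$ for light $b$. By (S16), the light terms contribute a factor of at most $\exp(N^2\tilde\beta^2/2+\ell^4/\sqrt q)$. Its product with $e^{-N^2\beta^2/2}$ is $1+o(1)$, since $N^2(\tilde\beta^2-\beta^2)\le3\ell^4/N^2$.

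For the heavy terms, the probability that a specified collection of counts takes values $r_b$ is at most $\prod_b(N/q)^{r_b}/r_b!$. Sum over the heavy set and its counts, and use $N\ge q$. We get
$$\mathbb E\,q^{\frac14\sum_{\text{heavy}}N_b}\le\Big\{1+\sum_{r>N/\sqrt q}\frac{(Nq^{-3/4})^r}{r!}\Big\}^q\le\Big\{1+\sum_{r>\sqrt q}(eq^{-1/4})^r\Big\}^q\to1.$$
Hence $\mathbb E_0\Lambda^2\to1$, and the total variation distance tends to zero.

*Case 3: $s>s_0$ and $Ks>n\ell$.* Here $\psi\le2\rho\sqrt{nKs\ell}$, and the null will also be a mixture. Put
$$L=\lfloor s/10\rfloor,\qquad M=8\lfloor n/(32L)\rfloor,\qquad K_0=k-4L-1,$$
$$\varepsilon^2=\min\Big\{\frac{\rho^2}{16},\ \frac v{8n}\sqrt{\frac{K\ell}M}\Big\}.$$
Since $s\le k$ and $K\le n/4$, we have $M\ge16$, $M\asymp n/s$ and $K_0\ge k/2\ge K/4$. Take a pool of $2LM$ nodes, and choose $L$ disjoint groups of size $M$ in it uniformly at random.

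A group of *type* $g\in\{1,2,4\}$ is split uniformly into $2g$ equal cells, indexed by $(a,x)\in[g]\times\{\pm1\}$. It receives independent uniform vectors $\theta_1,\dots,\theta_g\in\{\pm1\}^{K_0}$. The perturbation between cell $(a,x)$ and anchor community $j$ is $\varepsilon x\theta_{aj}$.

Under the null prior, all groups have type 2. There are then at most $K_0+1+4L=k$ communities. Under the alternative prior, the types are independent, equal to 1 with probability $1/3$ and to 4 with probability $2/3$. This choice gives $\mathbb E(1/g)=1/2$ under both priors, while $\mathbb Eg=3$ under the alternative.

Under the alternative, there are at most $k+4L\le K$ communities, and at least $k+L$ with probability tending to one. There are at most $4L\le K_0$ vectors $\theta$. Their pairwise inner products are at most $K_0/2$ in absolute value, except with probability at most $K_0^2e^{-K_0/8}$. So the matrix is admissible with probability tending to one, and then (S14) gives $\delta_k(P)\ge c\bar\psi$.

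To compare the two priors, switch the groups from one prior to the other, one at a time. At each step, condition on the locations, cells and vectors of all other groups. What remains is a single group located uniformly among $N=(L+1)M$ free nodes. Only the edges from free nodes to anchors depend on it. Let $\Lambda_g^{N}$ be their likelihood ratio relative to the baseline when the type is $g$, and let $\|\cdot\|_2$ be the $L^2$ norm under the baseline. The total variation distance between the two mixtures is at most
$$L\,\big\|\Lambda_2^N-\tfrac13\Lambda_1^N-\tfrac23\Lambda_4^N\big\|_2.\tag{S17}$$

Expand $\Lambda_g^N$ in the orthonormal functions $\prod_{e\in\mathcal F}\{(A_e-\rho/2)/\sqrt v\}$, indexed by edge sets $\mathcal F$. The coefficient of $\mathcal F$ is $\mathbb E\prod_{e\in\mathcal F}(\Delta_e/\sqrt v)$. Suppose $\mathcal F$ touches $r$ free nodes. The product vanishes unless all of them lie in the group. This has probability $(M)_r/(N)_r$, in falling factorial notation. The conditional expectation given this event does not depend on $N$ and is invariant under relabeling the free nodes. Summing over the $\binom Nr$ node sets, the part of $\Lambda_g^N$ of order $r$ has squared norm $w_{g,r}/(N)_r$, where $w_{g,r}\ge0$ does not depend on $N$.

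The parts of order $r\le2$ cancel in (S17). For $r\le1$ they do not depend on $g$. Two given nodes of a group lie in the same cell with probability $\{M/(2g)-1\}/(M-1)$, and in opposite cells $(a,\pm)$ with probability $M/\{2g(M-1)\}$. Otherwise their perturbations are independent uniform vectors. So the coefficients of order two are affine in $1/g$, and they cancel as well.

Let $N'=M\lceil L^{1/4}\rceil$. Since $(N')_r/(N)_r\le(N'/N)^3$ for $r\ge3$, the quantity (S17) is at most
$$2L(N'/N)^{3/2}\max_g\|\Lambda_g^{N'}\|_2\le CL^{-1/8}\max_g\|\Lambda_g^{N'}\|_2.$$
It remains to show that the last norms are bounded.

Take two independent groups of type $g$ among $N'$ nodes, and let $r$ now denote the size of their overlap. Let $X_{aa'}$ be the sum of $x_ix_i'$ over the common nodes with indices $a$ and $a'$. Put $X=\sum_{a,a'}|X_{aa'}|\le r$. The anchor sizes $m_j$ satisfy $\sum_jm_j^2\le8n^2/K$. Given the cells, each variable $\sum_{a,a'}X_{aa'}\theta_{aj}\theta'_{a'j}$ is centered and bounded by $X$. By (S15) and Hoeffding's lemma,
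$$\|\Lambda_g^{N'}\|_2^2\le\mathbb E\prod_j\exp\Big(\beta m_j\sum_{a,a'}X_{aa'}\theta_{aj}\theta'_{a'j}\Big)\le\mathbb Ee^{bX^2},\qquad b=\frac\ell{16M}.$$

The signs of the first group can be generated by randomly pairing nodes with the same index $a$, and giving each pair opposite signs by a fair coin. Given everything except these coins, $X_{aa'}$ satisfies (S16) with $\nu=2r$. Also, $X^2$ is at most 256 times the average of the $X_{aa'}^2$. By Jensen's inequality, the conditional mean of $e^{bX^2}$ is at most $\sqrt2$ when $r\le1/(2048b)$.

For larger $r$, we have $e^{bX^2}\le e^{bMr}=(1+s)^{r/16}$. An overlap of that size has probability at most
$$\binom Mr\Big(\frac M{N'}\Big)^r\le\Big(\frac{eM^2}{N'r}\Big)^r\le(C\ell L^{-1/4})^r.$$
These overlaps contribute at most $\sum_{r\ge1}\{C\ell L^{-1/4}(1+s)^{1/16}\}^r=o(1)$. Thus the norms are bounded, and (S17) tends to zero.

Choosing first $s_0$ and then $n_\eta$ large completes the proof. ∎

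**Proof of Corollary 1.** Theorem 3 with $\eta=1/4$ gives the lower bound. Theorems 1 and 2 give the upper bound $C\psi$. Finally, regard any $P\in\Theta_K$ as having $K$ communities, some possibly empty. The $s$ smallest contain at most $sn/K$ nodes. Reassigning these nodes shows that $\delta_k(P)\le2\rho^2n^2s/K$. Beyond this distance, the alternative is empty. ∎

## S4 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Put $W=A-\mathbb EA$.

*Step 1: high degrees.* Suppose more than $10n/d$ nodes have degree above $8d$. Then some set of $\lfloor10n/d\rfloor+1\le11n/d$ nodes meets more than $40n$ edges. For a fixed set, the expected number of such edges is at most $11n$. By Chernoff's inequality and a union bound, this event has probability at most $2^ne^{-22n}\le e^{-n}$.

Lemma 4 therefore gives $\|W-R\|_{\rm op}\le C\sqrt d$ with probability at least $1-2/n$. The matrix $\mathrm{diag}(R^2\mathbf 1)-R^2$ is a weighted graph Laplacian, so it is positive semidefinite. With the same probability,
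$$2W^2-\Gamma\preceq4(W-R)^2+4R^2-\Gamma\preceq C_2d\,I.\tag{S18}$$

Let $r_j$ be the degree of $j$ in $R$, and $\deg_j$ its degree in $A$. Then
$$r_j\le\deg_j\mathbf 1\{\deg_j>8d\}+\sum_lA_{jl}\mathbf 1\{l\text{ has more than }7d\text{ neighbors other than }j\}.$$
The indicators in the sum are independent of row $j$, and each has mean at most $e^{-cd}$. Using also Chernoff's inequality for the first term, we get $\mathbb Er_j^2\le C(d+d^2)e^{-cd}\le C$. Hence
$$\mathbb E\operatorname{tr}\Gamma=4\sum_j\mathbb Er_j^2\le Cn.\tag{S19}$$

*Step 2: a uniform inequality.* Let $\lambda=\max(8C_2,304)\,d$. Let $Q\in[0,\rho]^{n\times n}$ be a deterministic $\lambda$-separated block model with partition $\tau$. Put $\Pi=\Pi_\tau$, $E=\mathbb EA-Q$ and $\omega=\|E\|^2$. We claim that there is a random variable $\xi\ge0$ with $\mathbb E\xi\le Cd$ such that, on the event (S18),
$$\langle A^2-\Gamma,\Pi-Z\rangle\ge D(Z)/4-7\omega-C_2d(\operatorname{tr}Z-|\tau|)-\xi\quad\text{for all }Z\in\mathcal Z.\tag{S20}$$

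Write $D=D(Z)$, $J=J(Z)$, $L=I-Z$ and $\Pi^\perp=I-\Pi$. The matrix $M=\Pi L\Pi+\Pi^\perp Z\Pi^\perp$ is positive semidefinite, with trace $\operatorname{tr}Z-|\tau|+2J$. We have
$$\Pi-Z=L\Pi-Z\Pi^\perp=\Pi L+L\Pi-M,\qquad(\Pi-Z)Q=LQ.$$
Since $0\preceq L,Z\preceq I$, the Cauchy–Schwarz inequality gives
$$2\langle E,LQ\rangle\ge-D/4-4\omega,\qquad\langle E,(\Pi-Z)E\rangle\ge-\omega,$$
$$2\langle E,(\Pi-Z)W\rangle=2\langle E,L\Pi W\rangle-2\langle E,Z\Pi^\perp W\rangle\ge-2\omega-\langle W^2,M\rangle.$$
Expand $A=Q+E+W$ and put $H=W^2-\Gamma$. We obtain
$$\langle A^2-\Gamma,\Pi-Z\rangle\ge\tfrac34D-7\omega-\langle2W^2-\Gamma,M\rangle+2\langle W,LQ\rangle+2\langle H,L\Pi\rangle.$$
By (S18) and $D\ge\lambda J$,
$$\langle2W^2-\Gamma,M\rangle\le C_2d(\operatorname{tr}Z-|\tau|)+D/4.$$
So (S20) will follow from
$$2\langle W,LQ\rangle+2\langle H,L\Pi\rangle\ge-D/4-\xi.\tag{S21}$$

If $|\tau|=1$, the left side is zero. Otherwise, put $\Delta_{ab}=\|q_a-q_b\|$. Separation and $\Delta_{ab}^2\le n\rho^2$ imply $n_a\ge1/\rho$ for every $a$, and $\Delta_{ab}^2\ge d/n_b\ge\rho$ for $a\ne b$. For a node $i$ in community $a$, define
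$$X_{ib}=\langle W_i,q_a-q_b\rangle,\qquad Y_{ib}=\frac1{n_b}\sum_{l\in b\setminus\{i\}}(W^2)_{il}.$$
Writing $a=\tau(i)$ and $b=\tau(j)$, the left side of (S21) equals
$$2\sum_{i,j:\ a\ne b}Z_{ij}\,(X_{ib}+Y_{ia}-Y_{ib}+H_{ii}/n_a).\tag{S22}$$
We have $\|W_i\|^2\le\deg_i+d\le9d+r_i$ and $r_i\le\Gamma_{ii}$. Thus $|H_{ii}|/n_a\le9d/n_a+\rho\Gamma_{ii}$. Define $\xi=\sum_i\xi_i$, where
$$\xi_i=2\rho\Gamma_{ii}+\sum_{b\ne a}\big(2|X_{ib}|-\Delta_{ab}^2/16\big)_++\sum_b\big(2|Y_{ib}|-d/n_b\big)_+.$$
Since $\Delta_{ab}^2/16\ge19d(1/n_a+1/n_b)$, twice the bracket in (S22) is at least $-\Delta_{ab}^2/8-\xi_i$. The rows of $Z$ sum to one, and $\sum_{i,j}Z_{ij}\Delta_{ab}^2=2D$. This proves (S21).

To bound $\mathbb E\xi$, we use fourth moments. The entries of $W_i$ are independent and centered, with second and fourth moments at most $\rho$. Therefore
$$\mathbb EX_{ib}^4\le3\rho^2\Delta_{ab}^4+\rho^3\Delta_{ab}^2\le4\rho^2\Delta_{ab}^4.$$
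Also $Y_{ib}=\sum_{j\ne i}W_{ij}u_j$, where the variables $u_j=n_b^{-1}\sum_{l\in b\setminus\{i\}}W_{jl}$ are jointly independent of row $i$. Since $\rho n_b\ge1$, we have $\mathbb Eu_j^4\le4\rho^2/n_b^2$. Hence
$$\mathbb EY_{ib}^4\le3\rho^2\,\mathbb E\Big(\sum_ju_j^2\Big)^2+\rho\sum_j\mathbb Eu_j^4\le16d^2\rho^2/n_b^2.$$
By the inequality $(|x|-r)_+\le x^4/r^3$, each positive part indexed by $b$ in $\xi_i$ has mean at most $C\rho^2n_b/d$. Summing over $b$ and $i$ gives $C\rho^2n^2/d=Cd$. Together with (S19), this proves the claim.

By Markov's inequality and $n\ge4/\alpha$, both (S20) and $\xi\le Cd/\alpha$ hold with probability at least $1-\alpha$.

*Step 3: the level.* Let $P\in\Theta_k$, and apply Lemma 1(iii) to its partition. This gives a $\lambda$-separated $Q$ with $k'\le k$ communities and
$$\omega\le4\lambda(k-k')+2n\rho^2\le Cd(k+1-k').$$
Apply (S20) to a matrix $Z$ attaining $V(k+1)$. We get
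$$V(k+1)-V(k')\le Cd(k+1-k')+\xi.$$
By concavity,
$$U_k\le\frac{V(k+1)-V(k')}{k+1-k'}\le Cd+\xi\le C_0d/\alpha$$
for a universal $C_0$. This proves (i).

*Step 4: the power.* Let $s=K-k$, and apply Lemma 1(iii) to a partition attaining $\delta_K(P)$. Under the hypothesis of (ii), we obtain a $\lambda$-separated $Q$ with $k<|\tau|\le K$ and $\|P-Q\|^2\le\delta_K(P)+2\lambda s$.

Let $Z$ attain $V(k)$. Apply Lemma 5 to the rows of $Q$, with $x_{ij}=Z_{ij}$ and $y_j=Z_{jj}$. It gives a partition $\sigma$ with $|\sigma|\le k$ and $D(\Pi_\sigma)\le14D(Z)$. By Lemma 1(ii), $\delta_k(P)\le56D(Z)+2\|P-Q\|^2$. Concavity and (S20) now yield
$$sU_k\ge V(K)-V(k)\ge\delta_k(P)/224-C\{\delta_K(P)+sd\}-\xi.$$
The right side exceeds $sC_0d/\alpha$ when the constant in (ii) is large enough. ∎

**Proof of Corollary 2.** The first statement is Theorem 4(i) with $k=K$. For the second, we may assume $K\ge2$. Lemma 1(i) gives $\delta_{K-1}(P)\ge Cd/\alpha$. By Theorem 4(ii), $U_{K-1}>C_0d/\alpha$ with probability at least $1-\alpha$. Since $U_k$ is nonincreasing, this implies $\hat k\ge K$. ∎
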